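# How Far Do Synthetic Control Methods with Spillover Effects Extrapolate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spillover-adjusted estimator of Cao and Dowd (2019) is built from convex synthetic controls, yet it can reach outside the convex hull of the uncontaminated donors. We determine how far it reaches in a factor model. With one factor and no spillover units, it retains at least a fraction $6/(6+\pi^2)$ of a large gap to the hull, whatever the donor pool, and this constant is sharp. One contaminated unit with the treated unit's loading changes the answer: the variance then stays bounded as the donors are scaled away. We also find the exact limit as the donor pool grows, and it changes form at two factors. With two or more factors the estimator overshoots, and its error diverges as the treated unit approaches the hull from outside. Fitting one additional scalar gives a limiting variance that is bounded uniformly in the distance.

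## 1 Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated outcome of a treated unit by a convex combination of controls. Spillovers make convexity costly. The controls that most resemble the treated unit are often the ones that the treatment reaches. Once they are discarded, the treated unit may lie far outside the convex hull of the remaining *pure donors*.

Cao and Dowd (2019) propose to keep the contaminated units. They fit a synthetic control to every unit and recover all effects by least squares from the resulting system of equations. Their estimator (SP) induces weights on the pure donors that sum to one but may be negative. This distinguishes it from the pure-donor method (PD) and from the inclusive method (iSCM) of Di Stefano and Mellace (2024). In their simulation, as the donors move away, the root mean square error of PD rises from 1.92 to 3.81, while that of SP moves from 1.46 to 1.48. They attribute this to extrapolation. However, no step of SP chooses the amount of extrapolation by checking how well it predicts the treated unit.

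We ask what that amount is. Let there be $F$ factors, $n$ pure donors, and $k$ exposed units, counting the treated one. Suppose the exposed units share a loading at distance $d$ from the donors' hull, and let $\sigma^2$ be the idiosyncratic variance. We show that SP is a weighted average of a convex estimator, which falls short by $d$, and a reverse regression, which overshoots. The weight depends on how much the pure donors borrow from the exposed units in their own synthetic controls. Our main work is to bound this quantity for every $n$ in the one-factor model, and to compute it as $n\to\infty$ for every $F$. It is of order $n^{(F-1)/(F+5)}$, so the reverse regression takes over exactly when $F\ge2$. The table gives the resulting many-donor variance in excess of $\sigma^2$.

| | $d\downarrow0$ | $d\to\infty$ |
|---|---|---|
| PD and iSCM | $d^2$ | $d^2$ |
| SP, $F=1$, $k=1$ | order $d^2$ | $\sim(27/31)^2d^2$ |
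| SP, $F=1$, $k\ge2$ | order $d^2$ | tends to about $0.60\,\sigma^2/k$ |
| SP, $F\ge2$ | order $\sigma^4/(kd)^2$ | $O(\sigma^2/k)$ |

This paper relates to three lines of work. The first fits synthetic controls to all units. Powell (2018, 2026) introduced the idea that an outlying treated unit can be studied through the controls that put weight on it. His estimator is different, and our results are not about it. Bottmer et al. (2024) study the full weight matrix under random assignment. The comparisons of SP with PD and iSCM that we know of are numerical (Cao and Dowd, 2019; Melnychuk, 2024), and they favor different methods.

The second is the theory of synthetic controls in factor models. Ferman and Pinto (2021) treat a fixed donor pool. Ferman (2021) treats a growing pool when diffuse convex weights can reproduce the treated loading. We study the case in which they cannot, which requires the joint behavior of all rows of the weight matrix. Other estimators extrapolate by relaxing convexity directly (Doudchenko and Imbens, 2016; Ben-Michael et al., 2021).

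Third, we draw on two ideas from elsewhere. That forward and reverse regressions bracket the truth is classical (Frisch, 1934; Klepper and Leamer, 1984). Boundary layers also arise in locally linear embedding, which uses a matrix of the same form as SP (Wu and Wu, 2018). There a bandwidth fixes the width of the layer, whereas here the nonnegativity constraints determine it.

Section 2 sets up the model. Sections 3 and 4 treat fixed and growing donor pools. Section 5 gives a correction and discusses limitations. All proofs are in Section S.1.

## 2 Model Specification

### 2.1 A factor model with spillover effects

There are $N=k+n$ units and $T$ pre-treatment periods. Unit 1 is treated in period $T+1$. The effects $\alpha_e$ on the exposed set $\mathcal E=\{1,\dots,k\}$ are unrestricted, and the effects on the set $\mathcal P$ of pure donors are zero.

**Assumption 1.** Untreated outcomes are $y_{i,t}(0)=\eta_t+\lambda_t'\mu_i+\varepsilon_{i,t}$, with $\mu_i\in\mathbb R^F$. The process $(\lambda_t,\varepsilon_t)$ is stationary and ergodic, with $\operatorname{Var}\lambda_t=I_F$, $\operatorname{Var}\varepsilon_t=\sigma^2I_N$, $\sigma>0$, and $\operatorname{Cov}(\lambda_t,\varepsilon_t)=0$.

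We maintain this assumption except in Proposition 1, and we condition on the loadings. Each unit is regressed on the others with an intercept and with weights in $\mathcal W^{(i)}=\{w\in\mathbb R_+^N:w_i=0,\ \sum_lw_l=1\}$. As $T\to\infty$, the weights converge to the minimizer of the residual variance (Ferman and Pinto, 2021; Cao and Dowd, 2019, Lemma 1),
$$b_i=\arg\min_{w\in\mathcal W^{(i)}}\Big\|\mu_i-\sum_lw_l\mu_l\Big\|^2+\sigma^2\|w\|^2.\tag{1}$$
Let $B$ have rows $b_i'$, let $R=I-B$, and let $\rho_i=\mu_i-\sum_lb_{il}\mu_l$. The next lemma is the usual dual form of balancing weights (see Wang and Zubizarreta, 2020).

**Lemma 1.** *Let $c_i=\|\rho_i\|^2+\sigma^2\|b_i\|^2$ and $\ell_i(x)=c_i+\rho_i'(x-\mu_i)$. Then $\sigma^2b_{il}=\ell_i(\mu_l)_+$ for all $l\ne i$.*

### 2.2 The estimators

Each estimator of $\alpha_1$ is the demeaned outcome of unit 1 minus a weighted sum of demeaned pure-donor outcomes, with weights summing to one. If the weights converge to $w$ as $T\to\infty$, the limiting error has mean zero and variance
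$$V=\sigma^2+\|\delta\|^2+\sigma^2\|w\|^2,\qquad\delta=\mu_1-\sum_{j\in\mathcal P}w_j\mu_j.\tag{2}$$
We call $\delta$ the *gap*. It also determines the bias if treatment coincides with a shift in the mean of the factors.

The PD weights minimize (2) over the simplex. The iSCM weights are the first row of $(I-B_{\mathcal{EE}})^{-1}B_{\mathcal{EP}}$ and also lie in the simplex. For SP, let $M=R'R$ and $A=[I_k\ 0]'$, so that $A'MA=R_{\cdot\mathcal E}'R_{\cdot\mathcal E}$. The SP weights $w_e^{SP}$ and gaps $\delta_e^{SP}$ of the exposed units are the rows of
$$-(A'MA)^{-1}R_{\cdot\mathcal E}'R_{\cdot\mathcal P}\quad\text{and}\quad(A'MA)^{-1}R_{\cdot\mathcal E}'(\rho_1,\dots,\rho_N)',\tag{3}$$
respectively. We drop the subscript when $e=1$.

### 2.3 Forward and reverse components

In the simulation of Cao and Dowd (2019), the exposed loadings form a tight cluster. The following condition idealizes that design. It is automatic when $k=1$, and Section 4.3 drops it.

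**Condition CL** (common loading). $\mu_1=\dots=\mu_k$.

Define
$$\epsilon=\sum_{j\in\mathcal P}b_{1j},\qquad\beta_j=\sum_{e\in\mathcal E}b_{je},\qquad s=\sum_{j\in\mathcal P}\beta_j^2,\qquad\omega=\frac{s}{k\epsilon^2+s}.$$
Thus $\epsilon$ is what unit 1 borrows from the pure donors, and $\beta_j$ is what donor $j$ borrows from the exposed units.

**Lemma 2.** *Under Condition CL, $\epsilon>0$ and $\lambda_{\min}(A'MA)\ge\epsilon^2$. Moreover, $w^{iSCM}=b_{1\mathcal P}/\epsilon$ and*
$$w^{SP}=(1-\omega)w^{iSCM}+\omega w^{RV},\qquad w^{RV}=\frac{(I-B_{\mathcal{PP}})'\beta}{s}.$$
*The two components have gaps $\rho_1/\epsilon$ and $\delta^{RV}=-s^{-1}\sum_j\beta_j\rho_j$. The second component is absent if $s=0$.*

The reverse component (RV) solves the pure donors' equations for the exposed outcome, which enters those equations as a regressor.

## 3 Extrapolation with a Fixed Donor Pool

In this section $F=1$, Condition CL holds, and $d=\mu_1-\max_{j\in\mathcal P}\mu_j>0$. The donor loadings are otherwise arbitrary. Both PD and iSCM have gaps of at least $d$.

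### 3.1 Cases without spillover units

When $k=1$, iSCM equals PD and $A'MA=1+s$. Although $s$ is a sum of $n$ terms, it obeys a universal bound.

**Theorem 1.** *Suppose $k=1$. For every donor pool,*
$$s\le\sum_{i=1}^n\frac1{i^2}<\frac{\pi^2}6\qquad\text{and}\qquad\delta^{SP}\ge\frac{6\,\delta^{PD}-\pi^2\sigma^2/d}{6+\pi^2}.$$
*There are donor pools with $d/\sigma\to\infty$ along which $s\to\pi^2/6$ and $\delta^{SP}/\delta^{PD}\to6/(6+\pi^2)$.*

So no donor pool lets SP remove more than about 62 percent of a large gap, and its variance grows at least quadratically in $d$.

### 3.2 Cases with spillover units

**Theorem 2.** *Suppose $k\ge2$ and the range of the donor loadings is at least $\theta d$, where $0<\theta\le1$. With $C=3N^{3/2}/\theta$,*
$$|\delta^{SP}|\le C\sigma^2/d,\qquad\|w^{SP}\|\le C.$$

If all distances from the treated unit to the donors are multiplied by a growing constant, $\theta$ does not change. The gap then tends to zero and $V^{SP}$ stays bounded. This is a one-factor counterpart of the flat error curve found by Cao and Dowd (2019). Theorems 1 and 2 together show that the flat curve requires a contaminated unit, and that one is enough. Such a unit is a good synthetic control for unit 1, so unit 1's own equation no longer pulls the estimate toward the hull.

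## 4 Extrapolation with Many Pure Donors

We now fix the exposed units and let $n\to\infty$ in (2) and (3).

**Condition MD** (many donors). The donor loadings are the first $n$ terms of an i.i.d. sequence with density $p$. The density is continuous and positive on a compact convex set $K$ with nonempty interior, and zero elsewhere. If $F\ge2$, then $\partial K$ is $C^2$ with positive Gauss curvature $\mathcal G$.

All limits hold for almost every sequence of loadings. For a unit vector $\nu$, let $H(\nu)=\max_{x\in K}\nu'x$ and
$$g_e(\nu)=(\nu'\mu_e-H(\nu))_+,\qquad D(\nu)=\sigma^2+\sum_{e\in\mathcal E}g_e(\nu)^2,\qquad\gamma=\frac{F-1}{F+5}.$$
Let $\nu(x)$ be the outer normal at $x\in\partial K$. Define a measure $Q$ on the unit sphere by
$$\int\varphi\,dQ=\int_{\partial K}\varphi(\nu(x))\,\frac{p(x)^\gamma\,\mathcal G(x)^{(1-\gamma)/2}}{D(\nu(x))^{1+\gamma}}\,dS(x),$$
where $dS$ is surface measure. For $F=1$, take $\mathcal G=1$ and let $dS$ count the two endpoints.

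**Lemma 3.** *Suppose Condition MD holds and $\sigma=1$. There is a constant $C_F>0$, with $C_1=4/27$, such that for all $e,f\in\mathcal E$:*

*(a) $n^{-\gamma}\sum_{j\in\mathcal P}b_{je}b_{jf}\to C_F\int g_eg_f\,dQ$ and $n^{-\gamma}\sum_{j\in\mathcal P}b_{je}\rho_j\to C_F\int g_e\nu\,dQ$;*

*(b) $\sum_{j\in\mathcal P}\|\rho_j\|^2$ and $\|(I-B_{\mathcal{PP}})'B_{\mathcal Pe}\|^2$ are $O(n^\gamma)$, and $\|B_{\mathcal{PP}}\|_{\rm op}=O(\log n)$.*

The sums are dominated by donors within distance of order $h_n=n^{-2/(F+5)}$ of $\partial K$. There are about $nh_n$ of them, and those facing an exposed unit give it a weight of order $h_n$. This accounts for the rate $nh_n^3=n^\gamma$.

In the next two subsections, $\Delta$ is $\mu_1$ minus its projection on $K$, and $d=\|\Delta\|>0$.

**Lemma 4.** *Under Conditions CL and MD, $\epsilon\to\bar\epsilon=\sigma^2/(\sigma^2+(k-1)d^2)$. For both PD and iSCM, $\delta\to\Delta$, $\|w\|\to0$, and $V\to\sigma^2+d^2$.*

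### 4.1 One factor

For $\xi\ge0$, let $\tau(\xi)\ge1$ solve $\tau-\tau^{-2}=3\xi$. Define
$$L(\xi)=\begin{cases}\frac35-\frac49\xi,&\xi\le1,\\[2pt]\frac19\xi^{-2}+\frac2{45}\xi^{-5},&\xi>1,\end{cases}\qquad\chi=\frac{243}8\int_0^\infty\big(\tau(\xi)^{-2}-L(\xi)\big)^2d\xi\approx0.60.$$

**Theorem 3.** *Suppose $F=1$ and Conditions CL and MD hold. Let $r=kd^2/(\sigma^2+kd^2)$. Then*
$$\omega\to\bar\omega=\frac{4r}{4r+27\bar\epsilon^2},\qquad V^{SP}\to\sigma^2+\Big((1-\bar\omega)d-\bar\omega\frac{\sigma^2}{kd}\Big)^2+\bar\omega^2\frac{\chi\sigma^2}{kr}.$$

The limit depends on the donor distribution only through $d$. If $k=1$ and $d\to\infty$, then $\bar\omega\to4/31$, so SP closes about 13 percent of the gap. If $k\ge2$ and $d\to\infty$, the limit tends to $\sigma^2(1+\chi/k)$. The last term shows that the donors' noise does not average out, however many donors there are.

### 4.2 Two or more factors

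**Theorem 4.** *Suppose $F\ge2$ and Conditions CL and MD hold. Then $\omega\to1$, $\|w^{SP}\|\to0$, and*
$$\delta^{SP}\to\delta^\infty=-\frac{\sigma^2}k\,\frac{\int g_1\nu\,dQ}{\int g_1^2\,dQ}.\tag{4}$$
*For a constant $C$ depending only on $K$ and $p$,*
$$\frac{\sigma^2}{kd}\le-\frac{\Delta'\delta^\infty}d\le\|\delta^\infty\|\le C\Big(\frac{\sigma^2}{kd}+\frac\sigma{\sqrt k}\Big).\tag{5}$$
*In particular, $\lim_n(V^{SP}-\sigma^2)(V^{PD}-\sigma^2)\ge\sigma^4/k^2$.*

**Remarks:** 1. Since $\Delta'\delta^\infty<0$, SP places the synthetic unit beyond the treated unit. It is eventually worse than PD whenever $d<\sigma/\sqrt k$, and its limiting variance diverges as $d\downarrow0$.

2. The limiting variance is bounded as $d\to\infty$, even for $k=1$. Theorem 1 rules this out with one factor.

### 4.3 General exposed loadings

**Theorem 5.** *Suppose $F\ge2$, Condition MD holds, and no exposed loading lies on $\partial K$. Let $\mathcal O=\{e\in\mathcal E:\mu_e\notin K\}$, and suppose the components of $g=(g_e)_{e\in\mathcal O}$ are linearly independent. Then:*

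*(a) $\liminf\lambda_{\min}(A'MA)\ge1$, and $\|w_e^{SP}\|\to0$ for every $e\in\mathcal E$;*

*(b) $\delta_e^{SP}\to0$ for $e\notin\mathcal O$;*

*(c) for $e\in\mathcal O$, the gaps converge to the rows $\delta_e^\infty$ of $-\sigma^2\big(\int gg'dQ\big)^{-1}\int g\nu'dQ$, and, if $\mathcal O$ is nonempty,*
$$\sum_{e\in\mathcal O}\|\delta_e^\infty\|\ge\frac{\sigma^2}{\max_{e\in\mathcal O}\operatorname{dist}(\mu_e,K)}.$$
*The hypotheses on the exposed loadings hold for Lebesgue-almost every $(\mu_1,\dots,\mu_k)$.*

Under these hypotheses, SP attains the lower bound $\sigma^2$ for all effects if and only if all exposed loadings lie inside $K$. Part (a) also derives, for large $n$, the eigenvalue condition that Cao and Dowd (2019, Section S.2.1) propose as an assumption for large panels.

## 5 Discussion

### 5.1 The eigenvalue diagnostic

Cao and Dowd (2019) recommend checking that $\lambda_{\min}(A'MA)$ is not small. A large value also has a cost, and this does not depend on the factor model. Suppose $k=1$ and untreated outcomes have any positive definite covariance matrix. Let $b_i\in\mathcal W^{(i)}$ minimize the variance of the residual $u_i$, and let $\bar V=\max_i\operatorname{Var}u_i$. Let $V^*$ be the smallest variance attainable with donor weights that sum to one.

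**Proposition 1.** *In this setting,*
$$\sqrt{(V^{SP}-V^*)(V^{PD}-V^*)}\ge V^*-\frac{2\bar V}{A'MA}.$$

When $A'MA$ is large relative to $\bar V/V^*$, SP and PD cannot both be nearly efficient.

### 5.2 Choosing the step length

The move from PD to SP is too short in Theorem 1 and too long in Theorem 4. This suggests a line search,
$$\widehat\alpha^{LS}_1=\widehat\alpha_1^{PD}+\widehat\vartheta\,(\widehat\alpha_1^{SP}-\widehat\alpha_1^{PD}),$$
where $\widehat\vartheta\in\mathbb R$ minimizes the pre-treatment sum of squared residuals. Kellogg et al. (2021) combine matching and synthetic control in a related way. Here it is essential to allow $\widehat\vartheta>1$.

Fix $N$ and suppose $w^{SP}\ne w^{PD}$. By the ergodic theorem, $\widehat\vartheta$ converges to the minimizer of (2) along the line through these two weight vectors. The estimator is therefore asymptotically unbiased, with $V^{LS}\le\min(V^{PD},V^{SP})$.

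**Theorem 6.** *Suppose Conditions CL and MD hold and $d>0$.*

*(a) If $F=1$, then $V^{LS}\to\sigma^2+\dfrac{\chi\sigma^2d^2}{kd^2+(1+\chi)\sigma^2}\le\sigma^2(1+\chi/k)$.*

*(b) If $F\ge2$, then $\lim V^{LS}\le\sigma^2(1+C/k)$, with $C$ depending only on $K$ and $p$. If $K$ is a ball and $p$ is constant on $\partial K$, then $V^{LS}\to\sigma^2$.*

These bounds are uniform in $d$. No such bound holds for PD or iSCM, and one holds for SP only when $F=1$ and $k\ge2$. We do not claim that LS improves on methods that estimate the factors or penalize unrestricted weights.

### 5.3 Estimated weights and limitations

So far $T\to\infty$ before $n\to\infty$. The same limits hold jointly if $T$ grows fast enough. Let $\Omega$ and $\widehat\Omega$ be the population and pre-treatment sample covariance matrices of $(y_{i,t}(0)-\eta_t)_{i\le N}$, and let $\zeta=\|\Omega^{-1/2}\widehat\Omega\Omega^{-1/2}-I\|_{\rm op}$.

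**Proposition 2.** *If $n\zeta\to_p0$, the limits for the SP gaps, weight norms and variances in Theorems 3–5 hold in probability when (2) and (3) are evaluated at the estimated weights.*

For i.i.d. Gaussian data, $\zeta=O_p(\sqrt{N/T})$ when $T\ge N$, so $T/n^3\to\infty$ suffices. We have not treated panels with $T$ comparable to $n$, unequal idiosyncratic variances, or integrated factors. Also, $\gamma$ is only $1/7$ for two factors and $1/4$ for three. Theorems 4 and 5 therefore describe where additional donors push the estimator, and they need not be numerically accurate for a few dozen donors. Theorems 1 and 2 and Proposition 1 hold for every $n$.

## S.1 Proofs

Dividing all outcomes by $\sigma$ leaves $B$ unchanged and multiplies $Q$ by a constant. We take $\sigma=1$ unless stated otherwise.

**Proof of Lemma 1.** The Kuhn–Tucker conditions for (1) say that $b_{il}-\rho_i'\mu_l$ equals a constant on the support of $b_i$, and is at least that constant at the other $l\ne i$. Hence $b_{il}=(c+\rho_i'(\mu_l-\mu_i))_+$ for some $c$. Multiplying by $b_{il}$ and summing gives $\|b_i\|^2=c-\|\rho_i\|^2$. ∎

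**Proof of Lemma 2.** If $\epsilon=0$, then $\rho_1=0$, and Lemma 1 makes every weight $b_{1l}$, $l\ne1$, positive. This is a contradiction.

The solutions of (1) are unique, so $B$ is invariant under permutations of $\mathcal E$. Put $v=R_{\cdot\mathcal E}1_k=(\epsilon1_k',-\beta')'$. The matrix $A'MA$ has eigenvalue $\|v\|^2/k=\epsilon^2+s/k$ on $1_k$. For $k\ge2$, it has eigenvalue $(1+(1-\epsilon)/(k-1))^2$ on the orthogonal complement.

By symmetry, each matrix in (3) has identical rows. Multiplying on the left by $1_k'A'MA$ gives
$$(k\epsilon^2+s)w^{SP}=k\epsilon b_{1\mathcal P}+(I-B_{\mathcal{PP}})'\beta,\qquad(k\epsilon^2+s)\delta^{SP}=k\epsilon\rho_1-\sum_j\beta_j\rho_j.\tag{S.1}$$
The formula for iSCM follows from $(I-B_{\mathcal{EE}})1_k=\epsilon1_k$ and $B_{\mathcal{EP}}=1_kb_{1\mathcal P}'$. ∎

For Theorems 1 and 2, write $x_l=\mu_1-\mu_l$. Then $\ell_i(\mu_l)=\ell_i(\mu_1)-\rho_ix_l$ and $\rho_i=\sum_lb_{il}x_l-x_i$. If $n\ge2$,
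$$\beta_j>0\quad\Longrightarrow\quad|\rho_j|\le1/d.\tag{S.2}$$
To see this, note that $\ell_j(\mu_1)=\beta_j/k\in(0,1]$. If $\rho_j\ge0$, then $\rho_jx_j=\ell_j(\mu_1)-c_j\le1$. If $\rho_j<0$, any other donor $l$ satisfies $1\ge b_{jl}\ge|\rho_j|x_l$.

**Proof of Theorem 1.** Consider a donor with $\rho_j>0$. Then $\beta_j=c_j+\rho_jx_j$, so $q_j=\beta_j/\rho_j>x_j$. With $\phi_l(q)=(1-x_l/q)_+$, Lemma 1 gives $b_{jl}=\beta_j\phi_l(q_j)$ for $l\ne j$, and $c_j=\beta_j\phi_j(q_j)$. The inequality $c_j\ge\|b_j\|^2$ becomes
$$\beta_j\le\frac{\phi_j(q_j)}{1+\sum_{l\in\mathcal P\setminus\{j\}}\phi_l(q_j)^2}.$$
Label these donors $1,\dots,n_+$ in increasing order of $q_j$. Put $v_j=\phi_j(q_j)^2\in(0,1)$ and $S_j=1+\sum_{l\le j}v_l$. Each $\phi_l$ is nondecreasing, so $\beta_j^2\le v_j/S_{j-1}^2$.

The function $\psi(S)=\sum_{i\ge0}(S+i)^{-2}$ is convex and decreasing, and $\psi(S)-\psi(S+1)=S^{-2}$. Hence $v_j/S_{j-1}^2\le\psi(S_{j-1})-\psi(S_j)$. Summing,
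$$\sum_{j\le n_+}\beta_j^2\le\psi(1)-\psi(1+n_+)=\sum_{i\le n_+}i^{-2}.$$
If $\rho_j\le0$, then $\beta_j$ is the smallest of $n$ weights, so $\beta_j^2\le n^{-2}$. These donors contribute at most $\sum_{n_+<i\le n}i^{-2}$, which proves the bound on $s$.

For every donor, $\rho_j\le\beta_j/d$. Thus (S.1) gives $\delta^{SP}\ge(\delta^{PD}-s/d)/(1+s)$. The right side decreases in $s$, and the second bound follows.

For sharpness, fix $n\ge2$, place the $j$th donor at $x_j=d^j$, and let $d\to\infty$. A donor $j<n$ can be fitted exactly by a weight of at most $1/d$ on donor $n$ and equal weights on the $j$ units with $x_l<x_j$. So its optimal value in (1) is at most $1/j+d^{-2}$. In particular, $|\rho_j|\le2$, and its total weight on farther donors is at most $(x_j+2)/x_{j+1}\to0$.

Its other $j$ weights sum to $1-o(1)$ and have squared norm at most $1/j+o(1)$. Each of them therefore tends to $1/j$, and $\liminf s\ge\sum_{j<n}j^{-2}$. By (S.1) and (S.2), $\delta^{SP}/\delta^{PD}=(1+s)^{-1}+o(1)$. A diagonal sequence with $n\to\infty$ completes the proof. ∎

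**Proof of Theorem 2.** Since $\mu_2=\mu_1$, we have $c_1=b_{12}\le1$. Since $\epsilon>0$, we have $\rho_1>0$, and $c_1-\rho_1x_l>0$ for some donor $l$. Hence $0<\rho_1\le1/d$.

Let $j$ be a donor with $x_j=d$. If $\rho_j\ge0$, its largest weights are on the exposed units, so $\beta_j\ge1/N$. If $\rho_j<0$, its largest weight is on a farthest donor, so
$$0>\rho_j=\sum_lb_{jl}(x_l-d)\ge-\beta_jd+\theta d/N.$$
In either case $s\ge\theta^2/N^2$. By (S.1), (S.2) and the Cauchy–Schwarz inequality, $|\delta^{SP}|\le d^{-1}\sqrt{N/s}$ and $\|w^{SP}\|_1\le1+2\sqrt{N/s}$. ∎

**Proof of Lemma 3.** Put $m=(F+1)/2$, so that $h_n=n^{-1/(m+2)}$. Let $P$ be the donor distribution and $P_n$ its empirical counterpart. The constants $c,C>0$ do not depend on $n$ or on the unit considered.

*Step 1: caps.* Let $x(\nu)$ be the boundary point with normal $\nu$. Put $z_\nu(x)=H(\nu)-\nu'x$ and $K(\nu,h)=\{x\in K:z_\nu(x)<h\}$. For $x\in K$, put $z(x)=\min_\nu z_\nu(x)=\operatorname{dist}(x,\partial K)$.

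Rescale the cap $K(\nu,h)$ by $h$ in the normal direction and by $\sqrt h$ in the tangent directions. By Taylor's theorem it converges as $h\to0$, uniformly in $\nu$, to a paraboloid segment that is symmetric about the normal axis. Consequently the cap has diameter $O(\sqrt h)$, and
$$P(K(\nu,h))\sim\kappa(\nu)h^m,\qquad\int(h-z_\nu(x))_+(x-x(\nu))\,dP=o(h^{m+3/2}).\tag{S.3}$$
Here $\kappa(\nu)$ is a dimensional constant times $p\,\mathcal G^{-1/2}$ at $x(\nu)$. For $F=1$, these statements hold directly with $\kappa=p$. For all $h>0$, $P(K(\nu,h))\asymp\min(h,1)^m$.

We need two consequences of the Lipschitz bound $\|\nu-\nu_0\|\le C\|x(\nu)-x(\nu_0)\|$. First, *all caps of depth at most $h$ through a given point lie in one cap of depth $Ch$*. Indeed, if $x\in K(\nu,h)\cap K(\nu_0,h)$, then $\|\nu-\nu_0\|\le C\sqrt h$. So for $y\in K(\nu,h)$,
$$z_{\nu_0}(y)=z_{\nu_0}(x)+\nu'(x-y)+(\nu_0-\nu)'(x-y)\le Ch.$$
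Second, for $x\in K$,
$$0\le z_\nu(x)-z(x)\le C\|x-x(\nu)\|^2.\tag{S.4}$$
Indeed, if $\nu_0$ attains $z(x)$, then $x(\nu_0)$ is a nearest boundary point to $x$, so $\|x(\nu_0)-x(\nu)\|\le2\|x-x(\nu)\|$. Also $z_\nu(x)\le z(x)+(\nu-\nu_0)'(x(\nu)-x)$.

*Step 2: sample moments.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With the Borel–Cantelli lemma, they imply that almost surely, for large $n$ and all sets $S$ in a given VC class,
$$|P_n(S)-P(S)|\le C\Big(\sqrt{P(S)\log n/n}+\log n/n\Big).\tag{S.5}$$
Apply this to intersections of two half-spaces and to the layers $\{z\le h\}$. Since $nh_n^m\gg\log n$, the error on such an intersection inside $K(\nu,h)$ is $o(P(K(\nu,h)))$, uniformly in $\nu$ and $h\ge ch_n$.

Let $S_q(\nu,h)=\sum_{l\in\mathcal P}(h-z_\nu(\mu_l))_+^q$. Integrating over level sets gives $S_1\asymp nh\min(h,1)^m$ for $h\ge ch_n$. Uniformly for $h/h_n$ in compact subsets of $(0,\infty)$, it also gives
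$$S_1\sim\frac{n\kappa h^{m+1}}{m+1},\qquad\frac{S_2}{S_1}\sim\frac{2h}{m+2},\qquad\sum_{l\in\mathcal P}(h-z_\nu(\mu_l))_+(\mu_l-x(\nu))=o(S_1\sqrt h).\tag{S.6}$$
The last relation uses (S.3) and the level sets of each coordinate of $x-x(\nu)$.

*Step 3: size of the weights.* If $\rho_j=0$, Lemma 1 makes $\mu_j$ the average of the other loadings, which is a null event. So for $j\in\mathcal P$ we can write
$$\rho_j=a_j\nu_j,\quad\|\nu_j\|=1,\quad a_j>0,\qquad\ell_j(x)=a_j(t_j-z_{\nu_j}(x)).$$
Thus donor $j$ uses the other donors in a cap of depth $t_j$. Put $\tilde z_j=z_{\nu_j}(\mu_j)$, $z_j=z(\mu_j)$, and $g_{je}=(t_j-z_{\nu_j}(\mu_e))_+$. The adding-up constraint and the formula for $c_j$ read
$$1=a_j\Big[S_1(\nu_j,t_j)-(t_j-\tilde z_j)+\sum_eg_{je}\Big],\tag{S.7}$$
$$t_j-\tilde z_j=a_j\Big[1+S_2(\nu_j,t_j)-(t_j-\tilde z_j)^2+\sum_eg_{je}^2\Big].\tag{S.8}$$
Since $c_j\ge a_j^2$, we have $t_j\ge a_j+\tilde z_j$. In particular, $0\le g_{je}-g_e(\nu_j)\le t_j$.

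If $t_j\le h_n$, then (S.7) gives $1\le t_j(S_1(\nu_j,h_n)+C)\le Ct_j/h_n$. Hence $t_j\ge ch_n$ for all donors. The term $S_1$ then dominates the bracket in (S.7), so $a_jS_1(\nu_j,t_j)\to1$ uniformly. With $\bar t_j=\min(t_j,1)$, we obtain, for $l\in\mathcal P$ and $e\in\mathcal E$,
$$b_{jl}+|b_{je}-a_jg_e(\nu_j)|\le\frac C{n\bar t_j^{\,m}},\qquad a_j+b_{je}\le\frac C{n\bar t_j^{\,m+1}}\le Ch_n.\tag{S.9}$$

Now let $\nu_0$ attain $z_j$. Applying $z_{\nu_0}$ to $\mu_j=\rho_j+\sum_lb_{jl}\mu_l$ gives $z_j\ge\sum_{l\in\mathcal P}b_{jl}z_{\nu_0}(\mu_l)-Ch_n$. The total weight on $\mathcal P$ tends to one. By (S.5) and (S.9), the weight on the donors in $K(\nu_0,c\bar t_j)$ is at most $1/2$ if $c$ is small. Therefore
$$z_j\le t_j,\qquad ch_n\le\bar t_j\le C(z_j+h_n).\tag{S.10}$$

*Step 4: dyadic blocks.* Let $J_i=\{j\in\mathcal P:2^ih_n\le\bar t_j<2^{i+1}h_n\}$. The index $i$ is bounded below and takes $O(\log n)$ values. By (S.5) and (S.10), $|J_i|\le Cn2^ih_n$. Hence (S.9) gives
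$$\sum_{j\in J_i}(a_j^2+b_{je}^2)\le Cn^\gamma2^{-(2m+1)i},\qquad\sum_{j\in J_i}(b_{je}-a_jg_e(\nu_j))^2\le Cn^\gamma h_n^22^{-(2m-1)i}.\tag{S.11}$$
If $b_{jl}>0$ for a donor $l$, the cap $K(\nu_j,t_j)$ contains both $\mu_j$ and $\mu_l$. By Step 1 and (S.5), for fixed $l$ there are at most $Cn(2^ih_n)^m$ such $j$ in $J_i$. This count is trivial when $2^{i+1}h_n>1$.

So $B_{J_i\mathcal P}$ has column sums at most $C$, by (S.9), and row sums at most one. Its operator norm is therefore bounded, and for every vector $v$,
$$\|(I-B_{\mathcal{PP}})'v\|\le C\sum_i\|v_{J_i}\|.\tag{S.12}$$
Together with (S.11), this proves part (b).

*Step 5: the boundary layer.* Fix $U$ and consider the donors with $z_j\le Uh_n$. By (S.10), $t_j\asymp h_n$. Uniformly over these donors, (S.6)–(S.8) give
$$a_j\sim\frac{m+1}{n\kappa(\nu_j)t_j^{m+1}},\qquad\tilde z_j=\frac m{m+2}t_j-a_jD(\nu_j)+o(h_n).\tag{S.13}$$
By (S.6) and (S.9),
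$$\mu_j-x(\nu_j)=\rho_j+\sum_lb_{jl}(\mu_l-x(\nu_j))=o(\sqrt{h_n}).$$
Thus $z_j=\tilde z_j+o(h_n)$ by (S.4). Also $\nu_j=\nu(\bar\mu_j)+o(1)$, where $\bar\mu_j$ is the boundary point nearest to $\mu_j$. Eliminating $t_j$ from (S.13) yields
$$\frac{z_j}{h_n}=\Psi_{\bar\mu_j}\Big(\frac{a_j}{h_n}\Big)+o(1),\qquad\Psi_x(v)=\frac m{m+2}\Big(\frac{m+1}{\kappa v}\Big)^{1/(m+1)}-Dv,$$
with $\kappa$ and $D$ evaluated at $\nu(x)$. The function $\Psi_x$ maps $(0,\infty)$ onto $\mathbb R$ and has derivative at most $-1$. Hence $a_j/h_n=\Psi^{-1}_{\bar\mu_j}(z_j/h_n)+o(1)$.

The measure that puts mass $1/(nh_n)$ at each $(\bar\mu_j,z_j/h_n)$ converges weakly on $\partial K\times[0,U]$ to $p\,dS\,d\xi$. Its mean does so because normal coordinates have Jacobian $1+O(h_n)$. Bernstein's inequality gives almost sure convergence because $nh_n\gg\log n$.

By (S.10) and (S.11), donors with $z_j>Uh_n$ contribute $O(U^{-2m-1})$ to $n^{-\gamma}\sum_ja_j^2$. Letting $U\to\infty$, we obtain for every continuous $\varphi$
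$$n^{-\gamma}\sum_ja_j^2\varphi(\nu_j)\to\int_{\partial K}\varphi(\nu(x))\,p(x)\int_0^\infty\Psi_x^{-1}(\xi)^2\,d\xi\,dS(x).$$
The zero $v_0$ of $\Psi_x$ satisfies $v_0^{m+2}=\frac{m+1}\kappa\big(\frac m{(m+2)D}\big)^{m+1}$. The inner integral is
$$\int_0^{v_0}2v\Psi_x(v)\,dv=\frac{2(m+2)}{3(2m+1)}Dv_0^3.$$
Since $3/(m+2)=1-\gamma$, this is a constant times $\kappa^{\gamma-1}D^{-1-\gamma}$. For $m=1$ it equals $4/(27pD)$. The limit is therefore $C_F\int\varphi\,dQ$, with $C_1=4/27$.

Take $\varphi=g_eg_f$ and $\varphi=g_e\nu$. The second bound in (S.11) and the Cauchy–Schwarz inequality let us replace $a_jg_e(\nu_j)$ by $b_{je}$. This proves part (a). ∎

**Proof of Lemma 4.** Let $x=\sum_{j\in\mathcal P}b_{1j}\mu_j/\epsilon\in K$. For $k\ge2$, the optimal value of (1) for unit 1 is
$$\epsilon^2\|\mu_1-x\|^2+\frac{(1-\epsilon)^2}{k-1}+\|b_{1\mathcal P}\|^2.$$
The sum of the first two terms has the unique minimizer $(\bar\epsilon,\mu_1-\Delta)$ on the compact set $[0,1]\times K$. Spreading weight $\bar\epsilon$ evenly over the donors in a small neighborhood of $\mu_1-\Delta$ brings the whole objective arbitrarily close to that minimum as $n\to\infty$. Hence $\epsilon\to\bar\epsilon$, $x\to\mu_1-\Delta$, and $\|b_{1\mathcal P}\|\to0$. For PD, and for $k=1$, set $\epsilon=1$ and omit the middle term. ∎

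**Proof of Theorem 3.** By reflection, assume $\mu_1>\max K$. Then $g_1(1)=d$, $g_1(-1)=0$, and $Q(\{1\})=1/D$, where $D=1+kd^2$. Lemma 3 gives $s\to4kr/27$ and $\delta^{RV}\to-1/(kd)$. By Lemmas 2 and 4, it remains to show that
$$\|w^{RV}\|^2\to\chi/(kr).\tag{S.14}$$

Let $p_0=p(\max K)$, $h_*=(6D/(np_0))^{1/3}$, $a_*=2/(np_0h_*^2)$, and $\xi_j=(\max K-\mu_j)/h_*$. Fix $U$. Uniformly over $\xi_j\le U$, Step 5 above gives $\nu_j=1$ for large $n$, and
$$t_j/h_*=\tau(\xi_j)+o(1),\qquad a_j/a_*=\tau(\xi_j)^{-2}+o(1).$$
Let $v_j=a_j\mathbb 1\{\xi_j\le U\}$. By (S.11) and (S.12),
$$\|(I-B_{\mathcal{PP}})'(\beta-kd\,v)\|\le C(U^{-3/2}+h_n).$$
For $\xi_j\le U$ and any other donor $l$, we have $b_{jl}=a_j(t_j-h_*\xi_l)_+$. The points $\xi_j$ have limiting density $np_0h_*$. So, uniformly in $l$,
$$\frac{(B_{\mathcal{PP}}'v)_l}{a_*}=2\int_0^U\tau(y)^{-4}(\tau(y)-\xi_l)_+\,dy+o(1),$$
and the left side vanishes when $\xi_l>\tau(U)+1$. As $U\to\infty$, the main term at $\xi_l=\xi$ increases to
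$$\frac23\int_{\max(1,\xi)}^\infty\tau^{-4}(\tau-\xi)(1+2\tau^{-3})\,d\tau=L(\xi),$$
which is square integrable. Since $a_*^2np_0h_*=2/(3D)$, letting $n\to\infty$ and then $U\to\infty$ gives
$$\|(I-B_{\mathcal{PP}})'\beta\|^2\to\frac{2kr}3\int_0^\infty(\tau^{-2}-L)^2d\xi.$$
Dividing by $s^2\to(4kr/27)^2$ proves (S.14). ∎

**Proof of Theorem 4.** By Lemma 3, $s\sim C_Fk^2n^\gamma\int g_1^2dQ\to\infty$, $\|w^{RV}\|=O(n^{-\gamma/2})$, and $\delta^{RV}\to\delta^\infty$. Lemma 2 gives the stated limits.

We prove (5) from (4) for general $\sigma$. Since $\mu_1-\Delta\in K$, we have $\nu'\Delta\ge g_1(\nu)$ wherever $g_1(\nu)>0$. This gives the first inequality, and the second is the Cauchy–Schwarz inequality.

For the third, put $\sigma_k=\sigma/\sqrt k$. Up to normalization, the density of $Q$ on the sphere lies within constant factors of $(\sigma_k^2+g_1^2)^{-1-\gamma}$, with constants depending only on $K$ and $p$. Along a great circle $\nu(\phi)$ starting at $\Delta/d$, let $f(\phi)=\nu(\phi)'\mu_1-H(\nu(\phi))$. Then $f(0)=d$, $f'(0)=0$, and $f''+f=-\varrho$, where $\varrho(\phi)$ lies between the smallest and largest principal radii of curvature of $\partial K$. Thus
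$$f(\phi)=d\cos\phi-\int_0^\phi\sin(\phi-y)\varrho(y)\,dy.$$
It follows that $f<0$ on $[\pi/2,\pi]$. On $[0,\pi/2]$, we have $-f'\asymp(1+d)\sin\phi$ and $d-f\asymp(1+d)\sin^2\phi$.

The spherical volume element is proportional to $\sin^{F-2}\phi\,d\phi$. So under the uniform measure, $g_1$ has a density at $y\in(0,d)$ within constant factors of a multiple of $(1-y/d)^{(F-3)/2}$. With $X=d/\sigma_k$,
$$\|\delta^\infty\|\le\sigma_k^2\frac{\int g_1\,dQ}{\int g_1^2\,dQ}\le C\sigma_k\frac{\int_0^Xy(1+y^2)^{-1-\gamma}(1-y/X)^{(F-3)/2}dy}{\int_0^{X/2}y^2(1+y^2)^{-1-\gamma}dy}.$$
Splitting the numerator at $X/2$ and using $\gamma>0$ bounds it by $C\min(X,1)^2$. The denominator is at least $c\min(X,1)^3$. Hence $\|\delta^\infty\|\le C\sigma_k/\min(X,1)$, which proves (5). The last claim follows from Lemma 4. ∎

**Proof of Theorem 5.** Let $e\in\mathcal E\setminus\mathcal O$. For large $n$, every closed half-space containing $\mu_e$ contains at least $cn$ donors. By Lemma 1, $b_{ie}\le C/n$ for all $i$. So $R_{\cdot e}$ differs from the $e$th unit vector by $O(n^{-1/2})$ in norm. Equal weights on donors near $\mu_e$ make (1) arbitrarily small, so $\rho_e\to0$ and $\|b_e\|\to0$. By Lemma 3 and $\gamma<1$, for every $f\in\mathcal E$,
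$$R_{\cdot e}'R_{\cdot f}\to\mathbb 1\{e=f\},\qquad\sum_iR_{ie}\rho_i\to0,\qquad\|R_{\cdot e}'R_{\cdot\mathcal P}\|\to0.$$
For $e,f\in\mathcal O$, the $k$ exposed rows contribute $O(1)$ to these three quantities. With $\Gamma=\int gg'dQ$, Lemma 3 gives
$$n^{-\gamma}R_{\cdot e}'R_{\cdot f}\to C_F\Gamma_{ef},\qquad n^{-\gamma}\sum_iR_{ie}\rho_i\to-C_F\int g_e\nu\,dQ,\qquad n^{-\gamma}\|R_{\cdot e}'R_{\cdot\mathcal P}\|\to0.$$
The matrix $\Gamma$ is positive definite, which gives the eigenvalue claim. In the normal equations behind (3), divide the rows indexed by $\mathcal O$ by $n^\gamma$. The coefficient matrix converges to $\operatorname{diag}(C_F\Gamma,I)$, and the limits of the weights and gaps follow.

For the inequality in (c), choose $e$ to maximize $\Gamma_{ee}$, so that $0\le\Gamma_{ef}\le\Gamma_{ee}$. Let $\Delta_e$ be $\mu_e$ minus its projection on $K$. Then
$$\Gamma_{ee}\le\int g_e\,\nu'\Delta_e\,dQ=-\sum_{f\in\mathcal O}\Gamma_{ef}\Delta_e'\delta_f^\infty\le\Gamma_{ee}\|\Delta_e\|\sum_{f\in\mathcal O}\|\delta_f^\infty\|.$$

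Finally, each $\mu_e\notin K$ lies on a supporting hyperplane of $K$, with normal $\nu_e$, say. For almost every choice of the other loadings, none lies on this hyperplane. Then every $g_f$ with $f\ne e$ is differentiable at $\nu_e$. The function $g_e$ is not, because the tangential gradient $\mu_e-x(\nu_e)$ of $\nu'\mu_e-H(\nu)$ is nonzero there. So $g_e$ enters no linear relation, and Fubini's theorem completes the proof. ∎

**Proof of Proposition 1.** The PD error is $u_1=\sum_lb_{1l}(y_1-y_l)$, up to a constant. The SP error is $u^{SP}=(u_1-\sum_jb_{j1}u_j)/A'MA$.

Suppose $b_{j1}>0$. The Kuhn–Tucker conditions for unit $j$ give $\operatorname{Cov}(u_j,y_1-y_l)\ge0$ for $l\ne j$, with equality on the support of $b_j$. Hence $\operatorname{Cov}(u_j,y_1-y_j)=-\operatorname{Var}u_j$, and $\operatorname{Cov}(u_j,u_1)\ge-b_{1j}\bar V$. Summing gives $\operatorname{Cov}(u^{SP},u_1)\le2\bar V/A'MA$.

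The error $u^*$ that attains $V^*$ is uncorrelated with $u^{SP}-u^*$ and with $u_1-u^*$. By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(u^{SP},u_1)\ge V^*-\sqrt{(V^{SP}-V^*)(V^{PD}-V^*)}.$$
Combining the two bounds proves the claim. ∎

**Proof of Theorem 6.** The variance is a quadratic in $\vartheta$. Its coefficients converge and the leading one has a positive limit, so its minimum converges.

For $F=1$, put $y=\vartheta\bar\omega$. By Lemma 4, (S.14), and $d+1/(kd)=d/r$, the limiting excess variance is $d^2(1-y/r)^2+y^2\chi/(kr)$. Its minimum is $\chi d^2/(kd^2+1+\chi)$.

For $F\ge2$ and general $\sigma$, the limiting excess variance is the squared distance from the origin to the line through $\Delta$ and $\delta^\infty$. By (5), it is at most $\min(d,\|\delta^\infty\|)^2\le C\sigma^2/k$. For the ball, symmetry and (5) make $\delta^\infty$ a negative multiple of $\Delta$, so the line contains the origin. ∎

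**Proof of Proposition 2.** Let $r_i'$ and $\widehat r_i'$ be the $i$th rows of $R$ and $\widehat R=I-\widehat B$. They minimize the $\Omega$-norm and the $\widehat\Omega$-norm over the same convex set. With $v=r_i-\widehat r_i$, optimality gives $r_i'\Omega v\le0\le\widehat r_i'\widehat\Omega v$. Therefore
$$(1-\zeta)\|v\|_\Omega^2\le v'\widehat\Omega v\le r_i'(\widehat\Omega-\Omega)v\le\zeta\|r_i\|_\Omega\|v\|_\Omega.$$
The loadings are bounded, so $\|r_i\|_\Omega\le C$. In Frobenius norm, $\|R\Omega^{1/2}\|\le C\sqrt n$ and, for $\zeta\le1/2$, $\|(\widehat R-R)\Omega^{1/2}\|\le C\sqrt n\,\zeta$.

We have $\Omega\succeq I$, and $\lambda_{\min}(A'MA)$ is bounded away from zero by Lemmas 2 and 4 or by Theorem 5. So the pseudoinverses of $\widehat R_{\cdot\mathcal E}$ and $R_{\cdot\mathcal E}$ are $O_p(1)$ and differ by $O_p(\sqrt n\,\zeta)$. Thus
$$\big\|(\widehat R_{\cdot\mathcal E}^{+}\widehat R-R_{\cdot\mathcal E}^{+}R)\Omega^{1/2}\big\|=O_p(n\zeta)=o_p(1).$$
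The squared norm of row $e$ is $\|\widehat\delta_e^{SP}-\delta_e^{SP}\|^2+\|\widehat w_e^{SP}-w_e^{SP}\|^2$, which proves the claim. ∎
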